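\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assu}{Assumption}

\title{Screening with Affirmative Action:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{huang} characterizes the optimal contracts of an employer who receives a tax credit for workers able to prove membership in a protected group. The groups are separated under one likelihood ratio ordering of their costs, and pooled above a cutoff under the reverse ordering. This paper derives both conclusions from one upper bound on profit, which is maximized type by type. We assume two regularity conditions on which the original proof also relies: virtual marginal costs increase in output, and the prescribed quantities are monotone. For the reverse ordering with a positive credit, we also weight the original single-crossing condition by the cross-derivative of cost, which changes nothing under quadratic cost. Some correction of this kind is unavoidable: an example shows that the theorem is false as originally stated.
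\end{abstract}

\newpage
\section{Introduction}

A wage subsidy tied to a worker's background gives an employer a reason to offer different contracts to equally able workers. Her freedom to do so is limited, because an eligible worker can keep his background to himself. \cite{huang} studies this problem with one principal (she) and agents who differ in a private cost type and in a group identity. A trait agent can prove or hide his identity, whereas a non-trait agent has nothing to show.

The main theorem of that paper has two parts. If trait agents tend to have higher costs, in the sense of the Monotone Likelihood Ratio Property (MLRP), each group receives the menu it would receive if identity were public. Under the reverse MLRP, this is true only below a cutoff cost, and the groups share one menu above it. In both cases the costliest trait agent earns no rent. The original proof uses the calculus of variations. It changes variables, obtains boundary conditions by a case analysis of the first variation, solves the Euler--Lagrange equations region by region, and differentiates the principal's value with respect to the costliest trait agent's rent. We know of no other proof.

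Our first result (Theorem~\ref{thm:main}) reaches these conclusions without any of those steps. Move each group's information rent markup a fraction $\alpha(\theta)$ of the way toward the markup of the pooled population. Under the reverse MLRP, the resulting virtual surplus is an upper bound on profit for every non-decreasing $\alpha$. For one explicit $\alpha$, the proposed menu maximizes this bound at every type and attains it. Under the MLRP, $\alpha=0$ does the same job. Existence, uniqueness and the zero rent all follow at once. The argument needs virtual marginal costs that increase in output and monotone prescribed quantities. Under the reverse MLRP with a positive credit, it also needs the gap between the two markups, multiplied by the cross-derivative of cost at the pooled quantity, to be non-decreasing.

Our second result explains why these hypotheses differ from the original ones. \cite{huang} asks for monotonicity of the gap alone. This is enough under quadratic cost and, given increasing virtual marginal costs, under the third-derivative conditions in that paper's Appendix~B (Proposition~\ref{prop:primitive}). It is not enough in general. In Example~\ref{ex:counter}, all of the original hypotheses hold and no cutoff menu is optimal, so the statement cannot be proved word for word. On the other hand, with increasing virtual marginal costs, continuous densities and positive pooled output, our bound certifies a cutoff menu \emph{whenever} that menu is optimal (Proposition~\ref{prop:exact}).

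\subsection*{Related Literature}

The model and the form of the optimal menu are due to \cite{huang}, who also notes that the pooled quantity lies between the two separate ones. Our function $B$ is a rescaling of the function $-\Lambda$ in that paper, and the product $\alpha B$ is its integrated multiplier $\Xi^T$. That paper works with necessary conditions and does not check that $\Xi^T$ is non-decreasing along the proposed menu. What we add is the factorization into $\alpha$ and $B$, which makes this monotonicity evident and turns the multiplier into a direct proof of optimality.

Within each group we use the envelope argument familiar from \cite{mussa} and \cite{maskin}. Shifting the hazard rate by a cumulative multiplier is an established way to handle type-dependent participation constraints; see \cite{jullien} and \cite{martimort}. \cite{fiat} and \cite{devanur} use dual certificates for the same one-way constraint across groups when the objective is linear. Our Lemma~\ref{lemma:bound} is a weak duality bound in this tradition. \cite{sher} and \cite{vaidya} study pricing when buyers hold evidence.

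Without a tax credit, the pooling conclusion belongs to a family of results in which positive dependence makes a second screening instrument useless, such as those of \cite{haghpanah} and \cite{yang}. We claim no novelty for that conclusion. None of the results cited here is used in our proofs.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:optimal} states the profit bound and the theorem. Section~\ref{sec:costs} treats quadratic cost and gives the counterexample, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}, whose first subsection contains the entire proof of the theorem.

\section{Two-Dimensional Screening Model}\label{sec:model}

An agent belongs to group $T$ with probability $\pi_T\in(0,1)$ and to group $N$ otherwise. In group $j$, his cost type $\theta\in[0,1]$ has distribution $F^j$, with a density $f^j$ that is positive on $(0,1)$. A contract specifies a wage $w\ge0$ and a quantity $q\ge0$, and gives him $w-C(q,\theta)$. The cost function is twice continuously differentiable, with $C\ge0$, $C_\theta\ge0$ and $C_{q\theta}>0$.

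Output sells at price $P>0$, and the principal is refunded a fraction $\tau\in[0,1)$ of the wages she pays to trait agents. The efficient output of the best type is positive and finite: $C_q(0,0)<P$, and $C_q(\bar q,0)\ge P/(1-\tau)$ for some $\bar q$.

\subsection{Agent's Problem}

A menu assigns a contract $(w^j(\theta),q^j(\theta))$ to every type. Write $U^j(\theta)=w^j(\theta)-C(q^j(\theta),\theta)$ for the agent's rent.

\begin{defn}[Feasibility]
A menu is feasible if, for all $\theta,\theta'\in[0,1]$ and $j\in\{T,N\}$,
\begin{align*}
U^j(\theta)&\ge w^j(\theta')-C(q^j(\theta'),\theta) &&\text{(within-group IC)},\\
U^T(\theta)&\ge w^N(\theta')-C(q^N(\theta'),\theta) &&\text{(across-group IC)},\\
U^j(\theta)&\ge 0 &&\text{(IR)}.
\end{align*}
\end{defn}

\subsection{Principal's Objective}

We absorb the tax credit into weights and prices. Let
\[
g^T=(1-\tau)\pi_Tf^T,\qquad g^N=(1-\pi_T)f^N,\qquad P^T=\frac{P}{1-\tau},\qquad P^N=P,
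\]
and $G^j(\theta)=\int_0^\theta g^j$. The principal chooses a feasible menu to maximize
\[
\Pi=\sum_{j\in\{T,N\}}\int_0^1 g^j(\theta)\Big[P^jq^j(\theta)-C(q^j(\theta),\theta)-U^j(\theta)\Big]d\theta .
\]

\section{Optimal Contracts}\label{sec:optimal}

\subsection{The Agent's Problem}

The constraints have their usual description.

\begin{lemma}[Feasible Menus]\label{lemma:feasible}
A menu is feasible if and only if each $q^j$ is non-increasing,
\begin{equation}\label{eq:envelope}
U^j(\theta)=U^j(1)+\int_\theta^1C_\theta(q^j(x),x)\,dx\qquad\text{for all $\theta$ and $j$},
\end{equation}
$U^N(1)\ge0$, and $U^T(\theta)\ge U^N(\theta)$ for all $\theta$.
\end{lemma}

In particular, non-increasing schedules with $q^T\ge q^N$ give a feasible menu when wages are set by \eqref{eq:envelope} with $U^T(1)=U^N(1)=0$.

\subsection{The Principal's Problem}

We treat the pooled population as a third group, $p$. Let $\tilde f=g^T+g^N$, $\tilde F=G^T+G^N$ and $\hat f=\pi_Tf^T+(1-\pi_T)f^N$. On $(0,1)$, define the pooled price, the markups and the virtual marginal costs by
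\[
P^p=\frac{P\hat f}{\tilde f},\qquad h^T=\frac{F^T}{f^T},\qquad h^N=\frac{F^N}{f^N},\qquad h^p=\frac{\tilde F}{\tilde f},\qquad \Psi^i=C_q+h^iC_{q\theta}.
\]
With $s=g^T/\tilde f$, each pooled object is an average:
\begin{equation}\label{eq:average}
(P^p,h^p,\Psi^p)=s\,(P^T,h^T,\Psi^T)+(1-s)\,(P^N,h^N,\Psi^N).
\end{equation}

The \emph{MLRP} says that $f^T/f^N$, or equivalently $s$, is non-decreasing. The \emph{reverse MLRP} says that it is non-increasing. These orderings enter through the function
\begin{equation}\label{eq:B}
B(\theta):=g^T(h^T-h^p)=g^N(h^p-h^N)=G^T-s\tilde F=\int_0^\theta\big[s(x)-s(\theta)\big]\tilde f(x)\,dx .
\end{equation}
It has the sign of $h^T-h^N$ and is at most $G^T(1)$. The last expression shows that $B\le0$ under the MLRP. Under the reverse MLRP, the integrand is non-negative and non-decreasing in $\theta$, and hence so is $B$.

\begin{lemma}[Profit Bound]\label{lemma:bound}
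Let $\alpha:(0,1)\to[0,1]$ be measurable, with $\alpha B$ non-negative and non-decreasing. Put
\[
L^j(q,\theta)=P^jq-C(q,\theta)-\big[(1-\alpha)h^j+\alpha h^p\big]C_\theta(q,\theta).
\]
Every feasible menu satisfies
\[
\Pi\le\sum_{j\in\{T,N\}}\int_0^1g^j(\theta)L^j(q^j(\theta),\theta)\,d\theta .
\]
Equality holds if $U^T(1)=U^N(1)=0$ and $q^T=q^N$ wherever $\alpha>0$.
\end{lemma}

We next describe the menu that attains this bound.

\begin{assu}[Increasing Virtual Marginal Cost]\label{assu:convex}
$\Psi^T$ and $\Psi^N$ are strictly increasing in $q$.
\end{assu}

By \eqref{eq:average}, $\Psi^p$ is then strictly increasing as well. For $i\in\{T,N,p\}$, let
\[
q_i(\theta)=\min\{q\ge0:\Psi^i(q,\theta)\ge P^i\}.
\]
This is at most $\bar q$, since $\Psi^i(\bar q,\theta)\ge C_q(\bar q,0)\ge P^i$. It is the unique solution of $\Psi^i=P^i$ when a non-negative solution exists, and it is zero otherwise. For $i=p$ the equation reads $\tilde fC_q+\tilde FC_{q\theta}=P\hat f$. Under either ordering, the candidate quantities are
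\[
Q^T=\max\{q_T,q_p\},\qquad Q^N=\min\{q_N,q_p\}.
\]

\begin{assu}[Monotone Quantities]\label{assu:monotone}
$Q^T$ and $Q^N$ are non-increasing.
\end{assu}

Monotone schedules are extended to $\theta=0$ and $\theta=1$ by their limits. Whether the groups are pooled depends on how the trait group's price advantage $\delta$ compares with its virtual cost disadvantage $\Delta$:
\[
\delta=P^T-P^N=\frac{P\tau}{1-\tau},\qquad
\Delta(\theta)=\big[h^T(\theta)-h^N(\theta)\big]\,C_{q\theta}(q_p(\theta),\theta).
\]

\begin{assu}[Single Crossing]\label{assu:crossing}
$\Delta$ is non-decreasing.
\end{assu}

\begin{thm}\label{thm:main}
Let $0\le\tau<1$, and let Assumptions~\ref{assu:convex} and~\ref{assu:monotone} hold. Suppose that the MLRP or the reverse MLRP holds. In the latter case, if $\tau>0$, let Assumption~\ref{assu:crossing} hold too. Then the menu with quantities $Q^j$ and wages
\[
w^j(\theta)=C(Q^j(\theta),\theta)+\int_\theta^1C_\theta(Q^j(x),x)\,dx
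\]
is optimal. Every optimal menu agrees with it almost everywhere and has $U^T(1)=U^N(1)=0$. Moreover:
\begin{enumerate}
\item Under the MLRP, $Q^T=q_T$ and $Q^N=q_N$. There are hiring cutoffs $0<\tilde\theta_N\le\tilde\theta_T\le1$ such that $q_j$ is positive and solves $\Psi^j=P^j$ below $\tilde\theta_j$, and is zero above it. At every $\theta\in(0,\tilde\theta_T)$ we have $q_T>q_N$, unless $\tau=0$ and $h^T(\theta)=h^N(\theta)$, in which case the two equations coincide.
\item Under the reverse MLRP, let $\theta^*=\inf\{\theta:\Delta(\theta)\ge\delta\}$, with $\inf\emptyset=1$.
\begin{itemize}
\item Separating region, $0<\theta<\theta^*$: $Q^T=q_T$ and $Q^N=q_N$, with $q_T>q_N$ wherever $q_T>0$.
\item Pooling region, $\theta^*<\theta<1$: $Q^T=Q^N=q_p$.
\end{itemize}
If $\tau=0$, then $\theta^*=0$ and pooling is full. If $\tau>0$, then $\theta^*>0$, and $\theta^*=1$ is the case of full separation.
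\end{enumerate}
\end{thm}

The proof applies Lemma~\ref{lemma:bound} with $\alpha=0$ in the separating region. In the pooling region it shrinks the gap between the markups until the cost disadvantage just offsets the price advantage, that is, until $(1-\alpha)\Delta=\delta$. Both $L^T$ and $L^N$ then peak at $q_p$.

We now compare our hypotheses with those of \citet[Theorem~1]{huang}, which are that the markups and the gap $h^T-h^N$ are non-decreasing. Assumption~\ref{assu:convex} is asserted in the original proof, where it makes the solutions unique. Assumption~\ref{assu:monotone} is necessary for the menu to be feasible, by Lemma~\ref{lemma:feasible}. Assumption~\ref{assu:crossing} replaces the condition on the gap; no such condition is needed in part~1 or when $\tau=0$. The next result derives the last two assumptions from the original hypotheses, using the two sign conditions on cost that appear in Appendix~B of that paper.

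\begin{prop}[Primitive Conditions]\label{prop:primitive}
Let Assumption~\ref{assu:convex} hold, and let $h^T$, $h^N$ and $C_{q\theta}$ be non-decreasing in $\theta$. Suppose that the MLRP holds, or that the reverse MLRP holds and $h^p$ is non-decreasing.
\begin{enumerate}
\item Assumption~\ref{assu:monotone} holds. Each $Q^j$ is strictly decreasing while it is positive, so hired agents are separated by cost.
\item In the reverse MLRP case, Assumption~\ref{assu:crossing} holds if $h^T-h^N$ is non-decreasing and $C_{q\theta}$ is non-increasing in $q$.
\end{enumerate}
\end{prop}

\section{Optimal Contracts under Specific Costs}\label{sec:costs}

\subsection{Under the Quadratic Cost}

If $C(q,\theta)=\frac12q^2+\theta q$, then $\Psi^i=q+\theta+h^i$ and $\Delta=h^T-h^N$. Assumption~\ref{assu:convex} and both conditions on cost in Proposition~\ref{prop:primitive} hold automatically, so the original hypotheses suffice.

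\begin{coro}
Let $C(q,\theta)=\frac12q^2+\theta q$, and let $h^T$ and $h^N$ be non-decreasing. Suppose that the MLRP holds, or that the reverse MLRP holds with $h^p$ and $h^T-h^N$ non-decreasing. Then the conclusions of Theorem~\ref{thm:main} hold, with
\[
q_i=\max\{0,\;P^i-\theta-h^i\},\qquad
\theta^*=\inf\Big\{\theta:h^T(\theta)-h^N(\theta)\ge\frac{P\tau}{1-\tau}\Big\}.
\]
\end{coro}

\subsection{Beyond the Quadratic Cost}

For $t\in[0,1]$, the \emph{cutoff menu at $t$} assigns $(q_T,q_N)$ to types below $t$ and $q_p$ to the remaining types, with wages given by \eqref{eq:envelope} and $U^T(1)=U^N(1)=0$. Since $U^T(1)=0$ forces $U^N(1)=0$, part~2 of the original theorem asserts that some cutoff menu is optimal. We can test this assertion without Assumptions~\ref{assu:monotone} and~\ref{assu:crossing}, using
\[
M(\theta)=\frac{g^T(1-s)(\Delta-\delta)}{C_{q\theta}(q_p(\theta),\theta)} .
\]

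\begin{prop}[Exactness of the Bound]\label{prop:exact}
Let $\tau>0$, let Assumption~\ref{assu:convex} hold, and let the cutoff menu at $t$ be feasible.
\begin{enumerate}
\item If $M$ is non-negative and non-decreasing on $(t,1)$, then the menu maximizes and attains a bound of Lemma~\ref{lemma:bound}. It is therefore optimal.
\item If the menu is optimal, the densities are continuous on $(0,1)$, and $q_p>0$ on $(t,1)$, then $M$ is non-negative and non-decreasing on $(t,1)$.
\end{enumerate}
\end{prop}

The test can fail for an ordinary multiplicative cost.

\begin{exmp}\label{ex:counter}
Let $P=4$, $\pi_T=\frac12$, $\tau=\frac1{20}$, and
\[
C(q,\theta)=(1+\theta)e^q,\qquad f^T(\theta)=1,\qquad f^N(\theta)=\tfrac35(1+2\theta-\theta^2).
\]
Then $C_q$, $C_\theta$, $C_{qq}$ and $C_{q\theta}$ are positive, the reverse MLRP holds, and $h^T$, $h^N$, $h^p$ and $h^T-h^N$ are non-decreasing. Thus all hypotheses of \citet[Theorem~1]{huang} hold. So do Assumptions~\ref{assu:convex} and~\ref{assu:monotone}. Nevertheless, every cutoff menu is infeasible or suboptimal.
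\end{exmp}

Near $\theta=1$, the gap $h^T-h^N$ in this example levels off while $C_{q\theta}(q_p,\theta)$ keeps falling. The principal then gains by raising trait output, relative to non-trait output, at the very highest costs. The rent this creates lets her lower it at slightly smaller costs, where the saving is larger.

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of Theorem~\ref{thm:main}, separation and pooling are two cases of one bound, obtained by mixing each group's markup with the pooled markup. The likelihood ratio ordering makes $B$ monotone, single crossing makes the mixing weight monotone, and the rest is maximization in one variable. Example~\ref{ex:counter} shows that the cutoff form can fail without Assumption~\ref{assu:crossing}. We have not characterized the optimal menu when it does.

\begin{thebibliography}{99}

\bibitem[Devanur et~al.(2020)]{devanur}
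Devanur, N.~R., Goldner, K., Saxena, R.~R., Schvartzman, A., and Weinberg, S.~M. (2020). Optimal mechanism design for single-minded agents. arXiv:2002.06329.

\bibitem[Fiat et~al.(2016)]{fiat}
Fiat, A., Goldner, K., Karlin, A.~R., and Koutsoupias, E. (2016). The FedEx problem. In \emph{Proceedings of the 2016 ACM Conference on Economics and Computation}.

\bibitem[Haghpanah and Hartline(2021)]{haghpanah}
Haghpanah, N. and Hartline, J. (2021). When is pure bundling optimal? \emph{Review of Economic Studies}, 88:1127--1156.

\bibitem[Huang(2026)]{huang}
Huang, C.~P.-C. (2026). Screening workers with affirmative action. arXiv:2604.00615, version of July 2026.

\bibitem[Jullien(2000)]{jullien}
Jullien, B. (2000). Participation constraints in adverse selection models. \emph{Journal of Economic Theory}, 93:1--47.

\bibitem[Martimort and Stole(2022)]{martimort}
Martimort, D. and Stole, L.~A. (2022). Participation constraints in discontinuous adverse selection models. \emph{Theoretical Economics}, 17:1145--1181.

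\bibitem[Maskin and Riley(1984)]{maskin}
Maskin, E. and Riley, J. (1984). Monopoly with incomplete information. \emph{RAND Journal of Economics}, 15:171--196.

\bibitem[Mussa and Rosen(1978)]{mussa}
Mussa, M. and Rosen, S. (1978). Monopoly and product quality. \emph{Journal of Economic Theory}, 18:301--317.

\bibitem[Sher and Vohra(2015)]{sher}
Sher, I. and Vohra, R. (2015). Price discrimination through communication. \emph{Theoretical Economics}, 10:597--648.

\bibitem[Vaidya(2023)]{vaidya}
Vaidya, U. (2023). Regulating disclosure: The value of discretion. Working paper, Northwestern University.

\bibitem[Yang(2022)]{yang}
Yang, F. (2022). Costly multidimensional screening. arXiv:2109.00487.

\end{thebibliography}

\newpage
\begin{appendices}
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:optimal}}

\subsubsection*{Proof of Lemma~\ref{lemma:feasible}}
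\begin{proof}
Fix a group and drop its index. For $x<y$, within-group IC gives
\[
C(q(y),y)-C(q(y),x)\le U(x)-U(y)\le C(q(x),y)-C(q(x),x).
\]
Since $C_{q\theta}>0$, we get $q(y)\le q(x)$. Hence $q$ is bounded, $U$ is Lipschitz, and $U'(\theta)=-C_\theta(q(\theta),\theta)$ at continuity points of $q$. This gives \eqref{eq:envelope}. Conversely, under \eqref{eq:envelope}, type $\theta$ loses $\int_\theta^{\theta'}[C_\theta(q(x),x)-C_\theta(q(\theta'),x)]\,dx$ by reporting $\theta'$. This is non-negative when $q$ is non-increasing.

Given within-group IC, the best non-trait contract is worth $U^N(\theta)$ to type $\theta$, so across-group IC says $U^T\ge U^N$. As $C_\theta\ge0$, IR then reduces to $U^N(1)\ge0$. The wages $C+U^j$ are automatically non-negative.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lemma:bound}}
\begin{proof}
Let $r^j(\theta)=C_\theta(q^j(\theta),\theta)$. All integrals below are finite, because $q^j$, $g^jh^j=G^j$ and $g^jh^p\le\tilde F$ are bounded. By \eqref{eq:envelope} and Fubini's theorem, $\int g^jU^j=G^j(1)U^j(1)+\int g^jh^jr^j$. With \eqref{eq:B}, this gives
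\begin{equation}\label{eq:gap}
\sum_j\int_0^1g^jL^j(q^j,\theta)\,d\theta-\Pi=\sum_jG^j(1)U^j(1)+\int_0^1\alpha B\,(r^T-r^N)\,d\theta .
\end{equation}
The claim about equality follows. For the inequality, note that for every $t\in[0,1]$,
\[
\int_t^1(r^T-r^N)\,d\theta=\big[U^T(t)-U^N(t)\big]+U^N(1)-U^T(1)\ge-U^T(1).
\]
Each set $\{\alpha B>y\}$ is empty or an interval ending at $1$, and $0\le\alpha B\le G^T(1)$. Therefore
\[
\int_0^1\alpha B\,(r^T-r^N)\,d\theta=\int_0^{G^T(1)}\!\!\int_{\{\alpha B>y\}}(r^T-r^N)\,d\theta\,dy\ge-G^T(1)U^T(1),
\]
and \eqref{eq:gap} is non-negative.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $z=\Psi^p(q_p,\theta)-P^p$. Then $z\ge0$, and $z=0$ if $q_p>0$. By \eqref{eq:average}, at $q=q_p$,
\begin{equation}\label{eq:split}
\Psi^T-P^T=z+(1-s)(\Delta-\delta),\qquad \Psi^N-P^N=z-s(\Delta-\delta).
\end{equation}

\noindent\textbf{Step 1: The candidate.}
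Suppose $\Delta\le\delta$ at $\theta$. The second expression in \eqref{eq:split} is non-negative, so $q_N\le q_p$. Also $q_p\le q_T$: either $q_p=0$, or the first expression is non-positive. For the same reasons, $q_p<q_T$ if $\Delta<\delta$ and $q_T>0$. When $\Delta\ge\delta$, the groups exchange roles and $q_T\le q_p\le q_N$. Thus
\begin{equation}\label{eq:regions}
(Q^T,Q^N)=(q_T,q_N)\ \text{ if }\Delta\le\delta,\qquad (Q^T,Q^N)=(q_p,q_p)\ \text{ if }\Delta\ge\delta .
\end{equation}

\noindent\textbf{Step 2: Maximizing $L^j$.}
For any $\alpha\in[0,1]$, the derivative $L^j_q=P^j-(1-\alpha)\Psi^j-\alpha\Psi^p$ is strictly decreasing in $q$. If $\alpha=0$, the unique maximizer of $L^j$ over $q\ge0$ is $q_j$. At $q=q_p$, \eqref{eq:average} gives
\[
L^T_q=-z-(1-s)\big[(1-\alpha)\Delta-\delta\big],\qquad L^N_q=-z+s\big[(1-\alpha)\Delta-\delta\big].
\]
So if $(1-\alpha)\Delta=\delta$, both derivatives equal $-z$, and $q_p$ is the unique maximizer for both groups.

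\medskip
\noindent\textbf{Step 3: Optimality.}
By \eqref{eq:B}, $\Delta\le0$ under the MLRP and $\Delta\ge0$ under the reverse MLRP. Choose
\[
\alpha=\begin{cases}
0&\text{under the MLRP},\\
1&\text{under the reverse MLRP with }\tau=0,\\
1-\delta/\max\{\delta,\Delta\}&\text{under the reverse MLRP with }\tau>0 .
\end{cases}
\]
Then $\alpha B$ is zero or a product of two non-negative, non-decreasing functions, so Lemma~\ref{lemma:bound} applies. Where $\alpha=0$ we have $\Delta\le\delta$, and where $\alpha>0$ we have $(1-\alpha)\Delta=\delta\le\Delta$. By \eqref{eq:regions} and Step~2, $Q^j(\theta)$ is the unique maximizer of $L^j(\cdot,\theta)$, and $Q^T=Q^N$ wherever $\alpha>0$.

The candidate menu is feasible by Lemma~\ref{lemma:feasible}, since its schedules are non-increasing and $Q^T\ge Q^N$. Let $\Pi^*$ be its profit. For any feasible menu, Lemma~\ref{lemma:bound} gives
\[
\Pi\le\sum_j\int_0^1g^jL^j(q^j,\theta)\,d\theta\le\sum_j\int_0^1g^jL^j(Q^j,\theta)\,d\theta=\Pi^* .
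\]
If $\Pi=\Pi^*$, then $q^j=Q^j$ almost everywhere. The last integral in \eqref{eq:gap} then vanishes, which forces $U^T(1)=U^N(1)=0$, and \eqref{eq:envelope} determines the wages.

\medskip
\noindent\textbf{Step 4: The cutoffs.}
Under the MLRP, let $\tilde\theta_j=\sup\{\theta:q_j(\theta)>0\}$. Under the reverse MLRP, $\Delta<\delta$ below $\theta^*$ and $\Delta\ge\delta$ above it; if $\tau=0$, then $\Delta\ge0=\delta$ everywhere and $\theta^*=0$. Parts~1 and~2 now follow from Step~1, except for the positivity of the cutoffs.

For every $\varepsilon>0$ we have $\int_0^\varepsilon d\theta/h^j=\int_0^\varepsilon d\log F^j=\infty$. Hence $h^j\to0$ along some sequence of types tending to $0$. Along the sequence for $N$, $\Psi^N(0,\theta)\to C_q(0,0)<P$, so $\tilde\theta_N>0$. Along the sequence for $T$, $\Delta\le h^T\max_{[0,\bar q]\times[0,1]}C_{q\theta}\to0$. As $\Delta$ is non-decreasing, $\theta^*>0$ when $\delta>0$.
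\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:primitive}}
\begin{proof}
For $i\in\{T,N\}$, $\Psi^i-P^i$ is strictly increasing in $\theta$, since $C_q$ is strictly increasing and $h^iC_{q\theta}$ is non-decreasing in $\theta$. In the reverse MLRP case this also holds for $i=p$, because $P^p=P+s\delta$ is non-increasing. The corresponding $q_i$ are therefore non-increasing, and strictly decreasing while positive. Maxima and minima inherit these properties. Under the MLRP, $Q^j=q_j$ by \eqref{eq:regions}, which used only Assumption~\ref{assu:convex}. This proves part~1. In part~2, $q_p$ is non-increasing, so both factors of $\Delta$ are non-negative and non-decreasing.
\end{proof}

\subsection{Proofs of Section~\ref{sec:costs}}

\subsubsection*{Proof of Proposition~\ref{prop:exact}}
\begin{proof}
Write $c(\theta)=C_{q\theta}(q_p(\theta),\theta)$.

\emph{Part 1.} Since $M\ge0$, we have $\Delta\ge\delta>0$ on $(t,1)$. Put $\alpha=1-\delta/\Delta$ there and $\alpha=0$ elsewhere. As $B=g^T(1-s)\Delta/c$, we have $\alpha B=M$ on $(t,1)$. Thus Lemma~\ref{lemma:bound} applies, and the cutoff menu attains the bound. By Step~2 above, it also maximizes the bound.

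\emph{Part 2.} Let $u$ be a right-continuous step function supported in a compact subinterval of $(t,1)$. Separating its downward and upward jumps, write $u=u^T-u^N$, where each $u^j$ is non-increasing and vanishes on $[0,t]$. For $\varepsilon>0$, replace the quantities $q^j$ of the cutoff menu by $\max\{0,q^j+\varepsilon u^j\}$, keeping \eqref{eq:envelope} and $U^j(1)=0$. The new schedules are non-increasing. Identity \eqref{eq:gap} uses only \eqref{eq:envelope}, and with $\alpha=0$ it gives their profit. By dominated convergence, \eqref{eq:split} with $z=0$, and $g^Ns=g^T(1-s)$,
\[
\frac{d\Pi}{d\varepsilon}\Big|_{\varepsilon=0^+}=\sum_j\int_t^1g^j\big[P^j-\Psi^j(q_p,\theta)\big]u^j\,d\theta=-\int_t^1Mc\,u\,d\theta .
\]
Hence $\int Mcu\ge0$ whenever the new menu is feasible for all small $\varepsilon$. Feasibility holds if the new quantities satisfy $\int_\theta^1(r^T-r^N)\ge0$ for all $\theta\ge t$, because $U^T-U^N$ then falls nowhere.

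For an interval $I=[x,y)$ with $t<x<y<1$, let $u_I=\mathbf 1_I/\int_Ic$ and $m(I)=\int_IMc\big/\int_Ic$. The choice $u=u_I$ is feasible, so $m(I)\ge0$. Next let $J$ be such an interval to the right of $I$, let $\lambda>1$, and take $u=\lambda u_J-u_I$. On $(t,1)$, the difference $r^T-r^N$ is non-positive on $I$, non-negative on $J$, and zero elsewhere. Its integral is $\varepsilon(\lambda-1)+o(\varepsilon)$, which is positive for small $\varepsilon$. So this choice is feasible too, and $\lambda m(J)\ge m(I)$.

Finally, $q_p$ is continuous, since $\Psi^p-P^p$ is jointly continuous and strictly increasing in $q$. Hence $M$ is continuous. Let $\lambda\downarrow1$ and shrink the intervals to points.
\end{proof}

\subsubsection*{Proof of the Claims in Example~\ref{ex:counter}}
\begin{proof}
The signs of the derivatives of $C$ are clear, and $C_q(0,0)=1<P$. The reverse MLRP holds because $f^N$ is increasing. Let $f$ be any nonzero combination of $f^T$ and $f^N$ with non-negative coefficients, and let $F(\theta)=\int_0^\theta f$. Then $f$ is positive, non-decreasing and concave, so $0\le Ff'\le\int_0^\theta ff'\le f^2/2$ and
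\[
(F/f)'=1-Ff'/f^2\in[\tfrac12,1].
\]
Thus all markups are increasing. Since $h^T=\theta$, the gap $h^T-h^N$ is non-decreasing.

Put $v^i=1+\theta+h^i\le3$. Then $\Psi^i=v^ie^q$ and $e^{q_i}=P^i/v^i\ge4/3$, so all three schedules are positive. Assumption~\ref{assu:convex} holds, and Proposition~\ref{prop:primitive} gives Assumption~\ref{assu:monotone}. By \eqref{eq:split} and \eqref{eq:average},
\[
M=g^T\Big(v^T-\frac{P^Tv^p}{P^p}\Big)=\frac{g^Tg^N\,(P^Nv^T-P^Tv^N)}{P\hat f}=\frac{f^N}{2(1+f^N)}\,k,
\]
where $k=\frac{19}{20}(1+2\theta)-(1+\theta+h^N)$. This expression is smooth on $[0,1]$. At $\theta=1$ we have $f^N=\frac65$, $(f^N)'=0$, $h^N=\frac56$ and $(h^N)'=1$. Hence $k(1)=\frac1{60}$, $k'(1)=-\frac1{10}$ and $M'(1)=-\frac3{110}$. So $M$ is positive and strictly decreasing near $1$.

By part~2 of Proposition~\ref{prop:exact}, no feasible cutoff menu with $t<1$ is optimal. Now take $t=1$. Near $1$ we have $\Delta>\delta$, and \eqref{eq:split} with $z=0$ gives $q_T<q_p<q_N$. With $U^T(1)=U^N(1)=0$, \eqref{eq:envelope} yields $U^T<U^N$ just below $1$, so this menu is infeasible.
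\end{proof}

\end{appendices}
\end{document}
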